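# The Limits of Independent Stopping Conditions for Singular Block Bordered Systems of Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a block bordered system of nonlinear equations, $q$ groups of equations interact only through a common border. The parallel algorithm of Feng and Schnabel performs several inner iterations on each group. Near a singularity it forms two trial directions, and its authors asked whether stopping conditions for the inner iterations could make the second one unnecessary. This paper answers the question for deterministic, memoryless conditions common to all blocks, with perturbations of fixed size.

If a condition uses only the block's own equations and ever accepts a nonzero additional step, global convergence is lost, already for two blocks. If it may also use the block's part of the border rows and the border residual, the possible steps are described by one explicit quadratic inequality. This inequality is necessary with parameter $q-1$. With parameter $q$, a constant safety factor and a length bound, it is sufficient.

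We then give linear examples on which every convergent stopping condition needs $\Omega(\epsilon^{-2})$ outer iterations to reach a gradient of norm $\epsilon$ with backtracking or exact line searches, and others on which it needs $q/2$ with arbitrary step lengths. With unit steps, enough inner iterations and an angle threshold below one, the original algorithm needs one outer iteration on each example.

## 1 Introduction

Implicit methods for block bordered systems of nonlinear equations exchange outer iterations, which involve the whole system, for inner iterations, which each diagonal block can perform alone. Zhang, Byrd and Schnabel [9] showed how to make this exchange without losing fast local convergence. Feng and Schnabel [3] made it globally convergent.

In the nonsingular case, their Algorithm A lets each block decide for itself when to stop, and the combined step is always a descent direction. For the singular case they found no such conditions. Their Algorithm B therefore computes one direction from all the inner iterations and another from the first alone, and chooses between them by a global test. The last paragraph of [3] asks whether suitable stopping conditions would remove the need for this.

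We show that conditions of the kind used in Algorithm A cannot do so. We also find the best replacement, up to a constant scaling, a length bound and a change of $q$ by one. The replacement gives a globally convergent algorithm with one trial direction. Since no condition in our class can accept much more, we also obtain lower bounds for the whole class. On our examples, Algorithm B with unit steps reduces the number of outer iterations in proportion to the number of inner iterations, and every convergent stopping condition loses this gain.

We know of no earlier answer to the question. The analysis of approximate nonlinear elimination by Lanzkron, Rose and Wilkes [5] concerns nonsingular systems. Inexact Newton and Levenberg–Marquardt methods [2, 7] bound the error in the linear system relative to its right-hand side. For an error in an arbitrary direction, such a bound ensures descent if it is small relative to a condition number, which a single block does not know. The lower bounds of Yudin and Gasnikov [8] concern Gauss–Newton methods in general and do not address what a block can decide alone. The equal division of a coupling term among processors, which we use in Section 3, is familiar from distributed convex optimization [6].

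Section 2 reviews Algorithm B and defines the rules under study. Section 3 introduces the new condition and proves that it gives global convergence. Section 4 proves that it is necessary and derives the lower bounds. Section 5 discusses their scope.

## 2 Background on the singular case

Consider the system $F(x)=0$ given by

$$f_i(x_i,x_{q+1})=0,\quad i=1,\dots,q,\qquad f_{q+1}(x_1,\dots,x_{q+1})=0,$$

where $x_i,f_i\in\Re^{n_i}$, and let $m=n_{q+1}$. The nonzero blocks of the Jacobian $J$ are

$$A_i=\frac{\partial f_i}{\partial x_i},\quad B_i=\frac{\partial f_i}{\partial x_{q+1}},\quad C_i=\frac{\partial f_{q+1}}{\partial x_i},\quad P=\frac{\partial f_{q+1}}{\partial x_{q+1}}.$$

A *problem* is such a system with a bounded, Lipschitz continuous Jacobian, as in Theorem 4.15 of [3]. Norms are Euclidean. The gradient of $\frac12\|F\|^2$ is $g=J^TF$, with blocks

$$g_i=A_i^Tf_i+C_i^Tf_{q+1},\qquad i\le q.$$

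Algorithm B uses a threshold $\gamma$, an inner iteration limit $j_{max}$ and an angle parameter $\sigma$. It allows its perturbations to be chosen from given intervals. We fix them at $\omega>0$ for the diagonal blocks and $\bar\omega>0$ for the border.

At the point $x$, let $\omega_i=0$ if $\|A_i^{-1}\|\le\gamma$ and $\omega_i=\omega$ otherwise, and put $H_i=A_i^TA_i+\omega_iI$. The inner iterations produce the steps

$$s_i^0=-H_i^{-1}A_i^Tf_i(x_i,x_{q+1}),\qquad s_i^{j+1}=s_i^j-H_i^{-1}A_i^Tf_i(x_i+s_i^j,x_{q+1}).$$

A block with $\omega_i=0$ continues while its step satisfies the conditions of Algorithm A,

$$s_i^TA_i^Tf_i\le-\tau_1\|f_i\|^2,\qquad \|A_is_i\|\le\tau_2\|f_i\|. \tag{2.1}$$

A perturbed block continues while $s_i^TA_i^Tf_i<0$. Both stop at $j=j_{max}$ at the latest. If $s_i$ is the step retained, we call $u_i=s_i-s_i^0$ the *additional step*.

If no block is perturbed and the inverse of $P-\sum C_iA_i^{-1}B_i$ has norm at most $\gamma$, the step of Algorithm A is taken. Otherwise the *singular case* occurs. Let

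$$M=J^TJ+\mathrm{diag}(\omega_1I,\dots,\omega_{q+1}I).$$

By Lemma 3.2 of [3], after elimination of the auxiliary variable used there, the first trial direction $d$ solves

$$Md=-g+(H_1u_1,\dots,H_qu_q,0). \tag{2.2}$$

Algorithm B uses $d$ if $g^Td<-\sigma\|g\|\|d\|$, and uses $-M^{-1}g$ otherwise. With $z=M^{-1}g$, the slope along $d$ is

$$g^Td=\sum_{i=1}^q u_i^TH_iz_i-z^TMz. \tag{2.3}$$

It remains to specify $\omega_{q+1}$. Algorithm B solves (2.2) through an augmented system with a Schur complement $\tilde J$ of order $2m$. It sets $\omega_{q+1}=0$ if this gives $\|\tilde J^{-1}\|\le\gamma$, and $\omega_{q+1}=\bar\omega$ otherwise. For this policy let $\nu=1+\gamma\bar\omega$. Our results also cover the simpler policy of always taking $\omega_{q+1}=\bar\omega$ in the singular case, for which we let $\nu=1$. Under either policy, $J$ determines $M$.

**Lemma 2.1** *For any vector $z$, define*

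$$E(z)=\sum_{i=1}^q\left(\|A_iz_i+B_iz_{q+1}\|^2+\omega_i\|z_i\|^2\right)+\|(Jz)_{q+1}\|^2+\bar\omega\|z_{q+1}\|^2 .$$

*In the singular case, $z^TMz\le E(z)\le\nu z^TMz$. Moreover, $\|M\|$ and $\|M^{-1}\|$ are bounded in terms of $\|J\|$, $\gamma$, $\omega$ and $\bar\omega$.*

**Proof.** If $\omega_{q+1}=\bar\omega$, then $E(z)=z^TMz$. Suppose that $\omega_{q+1}=0$. Both $M^{-1}$ and $\tilde J^{-1}$ are principal submatrices of the inverse of the augmented matrix, and they share the block belonging to $x_{q+1}$. That block thus has norm at most $\gamma$. The Cauchy–Schwarz inequality gives $\|z_{q+1}\|^2\le\gamma z^TMz$, which proves the first claim.

The terms of $E(z)$ bound $z_{q+1}$ and every $z_i$ with $\omega_i>0$. For the other blocks,

$$\|z_i\|\le\gamma\left(\|A_iz_i+B_iz_{q+1}\|+\|B_iz_{q+1}\|\right).$$

Hence $\|z\|^2$ is at most a constant times $z^TMz$. The bound on $\|M\|$ is immediate. □

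We now say what it means for a block to decide alone. The *record* of block $i$ consists of

- the entire function $f_i$ and the point $(x_i,x_{q+1})$;
- the current values of $C_i$, $P$ and $f_{q+1}$;
- the number $q$.

An *independent rule* assigns an additional step to each record, subject to one requirement: the step is zero if $A_i^Tf_i(x_i+s_i^0,x_{q+1})=0$, that is, if further inner iterations would not move. It is a *stopping rule* if it always returns one of the vectors $s_i^j-s_i^0$. Rules need not be continuous or cheap, and they may inspect all the inner iterates before choosing. The conditions of [3] are stopping rules that do not use $C_i$, $P$ or $f_{q+1}$.

A rule is *safe for $q$ blocks* if the following holds on every problem with $q$ blocks. Whenever the singular case occurs and $g\ne0$, the direction (2.2) satisfies $\|F(x+\lambda d)\|<\|F(x)\|$ for some real $\lambda$. This is weaker than descent, since $\lambda$ may be negative or large.

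## 3 A new stopping condition

### 3.1 The condition

Fix a record and drop the subscript $i$ from $A,B,C,H$. Let $t=H^{-1}g_i$. For $p\ge1$, define the positive definite $m\times m$ matrices

$$W=\tfrac1pI+CH^{-1}C^T,\qquad V=\tfrac{\bar\omega}{p}I+B^T(I-AH^{-1}A^T)B.$$

Writing $\|y\|_X^2=y^TXy$, define

$$\psi_p(u)=g_i^T(t-u)-\tfrac14\|C(u-2t)\|_{W^{-1}}^2-\tfrac14\|B^TAu\|_{V^{-1}}^2. \tag{3.1}$$

Our condition is $\psi_p(u)\ge0$. For an uncoupled block, with $B=0$ and $C=0$, we have $\psi_p(u)=-s_i^TA^Tf_i$, the quantity tested in Algorithm B. The last two terms of (3.1) are the price of the coupling.

The block already forms the second terms of $W$ and $V$ as its contribution to $\tilde J$. Preparing the test thus takes two factorizations of order $m$ and one further solve with $H$. The next lemma explains the formula.

**Lemma 3.1** *The number $\psi_p(u)$ is the minimum of*

$$\|Az+B\eta\|^2+\omega_i\|z\|^2+\frac{\|v\|^2+\bar\omega\|\eta\|^2}{p}-u^THz \tag{3.2}$$

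*over all $z\in\Re^{n_i}$ and $\eta,v\in\Re^m$ such that*

$$Hz+A^TB\eta+C^Tv=g_i. \tag{3.3}$$

**Proof.** Put $r=z+H^{-1}A^TB\eta$. Then (3.2) equals

$$r^THr-u^THr+\tfrac1p\|v\|^2+\eta^TV\eta+\eta^TB^TAu.$$

The constraint says that $r=t-H^{-1}C^Tv$, and it leaves $v$ and $\eta$ free. Substitution gives

$$g_i^T(t-u)+v^TWv+v^TC(u-2t)+\eta^TV\eta+\eta^TB^TAu.$$

Minimizing over $v$ and $\eta$ yields (3.1). □

In particular, $\psi_p(0)\ge0$, and $\psi_p$ is concave in $u$ and nonincreasing in $p$.

### 3.2 An algorithm with one trial direction

**Algorithm C: One Iteration**

Given $x$, the constants of Algorithm B, and constants $0<\tau_3<1/\nu$ and $\tau_4>0$.

INNER ITERATIONS. Block $i$ accepts $s_i^0$. It goes on to accept $s_i^1,\dots,s_i^{j_{max}}$ in turn, as long as the additional step satisfies

$$\psi_q(u_i/\tau_3)\ge0,\qquad \|H_iu_i\|\le\tau_4\|g_i\|, \tag{3.4}$$

and, if $\omega_i=0$, the step satisfies (2.1). It retains only the last step accepted.

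OUTER ITERATION. In the singular case compute $d$ from (2.2). Otherwise compute it as in Algorithm A. Perform a line search along $d$. □

The line search may be exact. It may instead enforce, as in [3], the Goldstein conditions

$$\beta\lambda g^Td\le\tfrac12\|F(x+\lambda d)\|^2-\tfrac12\|F(x)\|^2\le\alpha\lambda g^Td,$$

with $\lambda>0$ and fixed $0<\alpha<\beta<1$.

**Theorem 3.2** *The stopping rule of Algorithm C is safe. On every problem, Algorithm C either reaches a point with $g=0$ or has $g^k\to0$. It reaches $\|g\|\le\epsilon$ in $O(\epsilon^{-2})$ outer iterations. The constant depends only on the parameters of the algorithm, $\|F(x^0)\|$, and the bound and Lipschitz constant of $J$.*

**Proof.** Note that $u_i=0$ satisfies (3.4), so every retained step does. In the singular case let $z=M^{-1}g$, $\eta=z_{q+1}$ and $v=(Jz)_{q+1}$. Block row $i$ of $Mz=g$ is exactly (3.3). Apply Lemma 3.1 to $u_i/\tau_3$ and sum over the $q$ blocks. Together with Lemma 2.1, this gives

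$$\sum_i u_i^TH_iz_i\le\tau_3E(z)\le\tau_3\nu\,z^TMz.$$

By (2.3) and (3.4),

$$g^Td\le-(1-\tau_3\nu)\frac{\|g\|^2}{\|M\|},\qquad \|d\|\le(1+\tau_4)\|M^{-1}\|\|g\|.$$

Hence $-g^Td\ge c\|g\|\|d\|$ for a constant $c>0$, and the rule is safe. Outside the singular case, the same inequality follows from (2.1) by Lemma 4.1 and inequalities (4.11) and (4.17) of [3].

Since $J$ is bounded and Lipschitz and $\|F(x)\|\le\|F(x^0)\|$, there is a constant $K$ such that

$$\tfrac12\|F(x+s)\|^2\le\tfrac12\|F(x)\|^2+g^Ts+K\|s\|^2\quad\text{for all }s.$$

The first Goldstein condition therefore forces $\lambda\ge(1-\beta)|g^Td|/(K\|d\|^2)$. The second gives a decrease of at least $\alpha(1-\beta)c^2\|g\|^2/K$. An exact search does no worse. Summing the decreases bounds $\sum_k\|g^k\|^2$, which proves the remaining claims. □

## 4 Lower bounds for independent rules

Section 4.1 shows that every safe rule obeys our condition. Section 4.2 converts this into bounds on the number of outer iterations. Section 4.3 considers other ways of perturbing a singular Jacobian.

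### 4.1 Necessity of the condition

The proof uses $q-1$ copies of a block that accepts too large a step. One further block makes the worst case in Lemma 3.1 occur, without changing what the copies see.

**Theorem 4.1** *Let $q\ge2$. Suppose that, for some record, an independent rule returns a step $u$ with $\psi_{q-1}(u)<0$. Then there is a problem with $q$ blocks, and a point $x$ at which the singular case occurs, such that $g\ne0$ and the direction (2.2) satisfies*

$$\|F(x+\lambda d)\|>\|F(x)\|\qquad\text{for every }\lambda\ne0. \tag{4.1}$$

*Consequently, every rule that is safe for $q$ blocks satisfies $\psi_{q-1}(u)\ge0$ on every record.*

**Proof.** Let $p=q-1$, and let $f_b$ be the border residual in the record. By Lemma 3.1, there are $z,\eta,v$ that satisfy (3.3) and

$$p\,u^THz>p\left(\|Az+B\eta\|^2+\omega_i\|z\|^2\right)+\|v\|^2+\bar\omega\|\eta\|^2. \tag{4.2}$$

*The problem.* Let blocks $1,\dots,p$ be copies of the given block, placed at the recorded point. In the formulas below, all variables are measured from $x$. Block $q$ has unknowns $\xi\in\Re^{m+3}$ and the $m+3$ residuals

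$$h_1(\xi_1),\qquad h_2(\xi_2),\qquad 1+\frac{\Lambda\xi_2^2}{1+\xi_2^2},\qquad b+\delta x_{q+1}.$$

Here $h_1'(0)=h_2'(0)=1$. The quantities $\delta>0$, $\Lambda\ge0$ and $b\in\Re^m$, and the remaining features of $h_1$ and $h_2$, will be chosen below. The border residual is

$$f_b+\sum_{i=1}^pCx_i+c\,\xi_1+Px_{q+1},\qquad c=\frac{v-pCz-P\eta}{\delta}.$$

Each copy has the given record and so returns $u$. Since $A_q=\mathrm{diag}(1,1,0,\dots,0)$, we have $\omega_q=\omega$, and the singular case occurs. Among the quantities still to be chosen, only $\delta$ affects $J(x)$ and $M$.

*Making the slope zero.* Let $Z$ be the vector equal to $z$ on each copy, to $(\delta,\zeta,0,\dots,0)$ on block $q$, and to $\eta$ on the border. The choice of $c$ gives $(JZ)_{q+1}=v$. Thus $E(Z)$ is the right-hand side of (4.2) plus

$$(1+\omega)(\delta^2+\zeta^2)+\delta^2\|\eta\|^2.$$

Fix $\delta$ so small that $p\,u^THz>E(Z)\ge Z^TMZ$ when $\zeta=0$. The variable $\zeta$ enters $Z^TMZ$ only through the term $(1+\omega)\zeta^2$. We can therefore choose $\zeta>0$ with

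$$p\,u^THz=Z^TMZ. \tag{4.3}$$

Next we arrange that $MZ=J^TF(x)$. On the copies this is (3.3). The rows for $\xi_3,\dots,\xi_{m+3}$ read $0=0$. The rows for $\xi_1$, $\xi_2$ and $x_{q+1}$ hold if we set

$$h_1(0)=(1+\omega)\delta+c^T(v-f_b),\qquad h_2(0)=(1+\omega)\zeta,$$

$$b=\delta^{-1}\left((MZ)_{q+1}-pB^Tf_i-P^Tf_b\right).$$

Then $g=MZ\ne0$.

For $l=1,2$, choose $h_l$ smooth, with the prescribed value and derivative at $0$, affine outside a bounded interval, and vanishing at $-h_l(0)/(1+\omega)$. This point is coordinate $l$ of the first inner iterate of block $q$. Hence $A_q^Tf_q$ vanishes at that iterate, and the rule returns $u_q=0$. Now (2.3) and (4.3) give $g^Td=0$. The row of (2.2) for $\xi_2$ shows that the $\xi_2$ component of $d$ is $-\zeta$. None of this depends on $\Lambda$.

*Excluding every step length.* For $\Lambda=0$, consider the function $\|F(x+\lambda d)\|^2-\|F(x)\|^2$. It is bounded below, its derivative is locally Lipschitz, and both it and its derivative vanish at $\lambda=0$. It is therefore at least $-K\lambda^2/(1+\lambda^2)$ for some $K$. A positive $\Lambda$ adds at least

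$$\frac{2\Lambda\lambda^2\zeta^2}{1+\lambda^2\zeta^2}$$

to this function, so (4.1) holds for large $\Lambda$. All the functions used have bounded, Lipschitz derivatives. □

Started at this point, any method that uses the direction (2.2) and never increases $\|F\|$ stays there forever. Taking a smaller $\zeta$ in the proof makes $d$ a strict ascent direction instead.

We can now answer the question of [3] for conditions like those of Algorithm A.

**Corollary 4.2** *Suppose that an independent rule does not use $C_i$ or $f_{q+1}$, and is safe for $q\ge2$ blocks. Then it always returns $u=0$.*

**Proof.** Suppose that it returns $u\ne0$ on some record. Replace $f_{q+1}$ by a unit vector $e$, and replace $C$ by $e(\frac12Hu-A^Tf_i)^T$. The rule still returns $u$. Now $t=u/2$, so

$$\psi_{q-1}(u)\le-\tfrac14u^THu<0,$$

contrary to Theorem 4.1. □

Even with the full record, the permitted steps shrink as the number of blocks grows.

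**Corollary 4.3** *For a block with $n_i=m=1$ and $C\neq0$, every rule that is safe for $q\ge2$ blocks satisfies*

$$|u|\le\frac{2|t|}{\sqrt{1+(q-1)C^2/H}-1}. \tag{4.4}$$

**Proof.** Drop the last term of (3.1) and use $4t(t-u)=(u-2t)^2-u^2$. This gives

$$0\le\psi_{q-1}(u)\le\frac H4\left(\frac{(u-2t)^2}{1+(q-1)C^2/H}-u^2\right).$$

Now take square roots and use $|u-2t|\le|u|+2|t|$. □

### 4.2 The number of outer iterations

Assume that $\sigma<1$, since otherwise Algorithm B never accepts its first trial direction. Fix $a_*>0$ with $a_*^2\le\omega$ and $\gamma a_*<1$.

Our examples have $q=2N+2$ scalar blocks arranged in pairs. Given $0<a_0<\dots<a_N\le a_*$, let

$$f_l^\pm=a_lx_l^\pm\quad(l=0,\dots,N),\qquad f_{q+1}=\sqrt{\frac{70\,\omega}{q-1}}\ \sum_{l=0}^N(x_l^+-x_l^-). \tag{4.5}$$

The scalar border unknown does not occur. The system is linear, it has a root at zero, and $\|J\|^2\le141\omega$ for every $q$. All blocks are perturbed, with $\omega<H_l=a_l^2+\omega\le2\omega$. Put

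$$\theta_l=\frac{a_l^2}{H_l},\qquad \theta_*=\frac{a_*^2}{a_*^2+\omega}\le\frac12 .$$

Call a point *balanced* if $x_l^+=x_l^-$ for all $l$, and write $x_l$ for the common value. At such a point $f_{q+1}=0$, and both blocks of pair $l$ have

$$t=-s^0=\theta_lx_l,\qquad x_l+s^j=(1-\theta_l)^{j+1}x_l. \tag{4.6}$$

If the two blocks of every pair retain equal steps, their effects on the border cancel. Substitution in (2.2) then shows that $d$ consists of exactly these steps, with zero border component.

Let $w_l$ be the fraction of $\|g\|^2$ contributed by pair $l$. We will always start at a balanced point with

$$\|F(x^0)\|=1,\qquad w_0\ge\frac1{2-\sigma}, \tag{4.7}$$

and ask for $\|g\|\le\epsilon$, where $\epsilon=\|g^0\|/2$. Since $w_0\ge\frac12$, we have $a_0^2\le\|g^0\|^2\le2a_0^2$. Therefore

$$\epsilon^2/\omega\le\theta_0\le4\epsilon^2/\omega. \tag{4.8}$$

**Lemma 4.4** *From such a point, Algorithm B with unit step lengths reaches $\|g\|\le\epsilon$ within*

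$$\left\lceil\frac{\omega}{(j_{max}+1)\epsilon^2}\right\rceil$$

*outer iterations. In particular, one outer iteration suffices if $j_{max}+1\ge\omega/\epsilon^2$.*

**Proof.** By (4.6), every block with a nonzero residual runs to $j=j_{max}$. On pair $l$, the first trial direction is then $-\beta_l$ times the gradient, where

$$\beta_l=\sum_{j=0}^{j_{max}}\frac{\omega^j}{H_l^{j+1}}\le\beta_0.$$

Thus $-g^Td\ge\beta_0w_0\|g\|^2$ and $\|d\|\le\beta_0\|g\|$. Since $w_0\ge1/(2-\sigma)>\sigma$, this direction is accepted.

The unit step multiplies pair $l$ by $(1-\theta_l)^{j_{max}+1}$. This factor is largest for $l=0$. The new point is therefore balanced, $w_0$ does not decrease, and the argument repeats. The norm of the gradient has been halved once $k(j_{max}+1)\theta_0\ge1$. Now use (4.8). □

These unit steps reduce $\frac12\|F\|^2$ by at least $\frac12|g^Td|$, so the usual backtracking line search accepts them.

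**Theorem 4.5** *Let $\sigma<1$, and suppose that every outer iteration uses the direction (2.2). In each case below there is a system (4.5), with a balanced starting point satisfying (4.7), on which reaching $\|g\|\le\epsilon$ requires the stated number of outer iterations.*

*(a) For $q=2$ and every sufficiently small $\epsilon$, every safe independent rule with step lengths in $[0,1]$ requires at least $\omega/(16\epsilon^2)$.*

*(b) For $q=4$ and every sufficiently small $\epsilon$, every safe stopping rule with exact line searches requires at least $(1-\sigma)\theta_*\omega/(48\epsilon^2)$.*

*(c) For every even $q\ge4$ and some $\epsilon=\Theta(1/q)$, every safe stopping rule requires at least $q/2$, whatever real step lengths are used.*

**Proof.** In (4.5) we have $(q-1)C^2/H_l\ge35$. By (4.4), every safe rule satisfies

$$|u|\le\tfrac25|t| \tag{4.9}$$

in every block at every point.

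(a) Take $N=0$ and $a_0=2\epsilon$, so that $w_0=1$. Ignore the border unknown, which never moves. By (2.2), one outer iteration replaces $g$ by

$$g-\lambda J^TJM^{-1}(g-H_0u),\qquad\text{where }\|H_0u\|\le\tfrac25\|g\|.$$

Use the orthonormal basis $(1,1)/\sqrt2$, $(1,-1)/\sqrt2$. In this basis $J^TJM^{-1}$ is diagonal, with first entry $\theta_0$ and second entry in $(0,1)$. Each new coordinate of $g$ is thus a convex combination of the old one and the corresponding coordinate of $H_0u$.

The coordinates start with magnitudes $2\epsilon$ and $0$. Since $\frac25\sqrt2<1$, both magnitudes remain at most $2\epsilon$, and so does $\|H_0u\|$. The first coordinate therefore changes by at most $4\epsilon\theta_0$ per iteration. At least $1/(4\theta_0)$ iterations are needed, and (4.8) gives the bound.

For (b) and (c), observe from (4.6) that any additional inner iteration at a balanced point gives

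$$|u|\ge(1-\theta_l)|t|\ge\tfrac12|t|.$$

By (4.9), a safe stopping rule must return $u=0$ there. The iterates thus remain balanced, and a step of length $\lambda$ multiplies $x_l$ by $1-\lambda\theta_l$. The rest of the proof uses two classical constructions: the zigzag of steepest descent [1], and the extremal starting vector for polynomial iterations [4].

(b) Take $N=1$ and $a_1=a_*$. Define

$$r=\frac{\theta_1(a_1x_1)^2}{\theta_0(a_0x_0)^2},$$

and start with $r=(1-\sigma)/2$ and $\|F\|=1$. Then $w_1/w_0=rH_1/H_0\le1-\sigma$, so (4.7) holds. By continuity and (4.8), varying $a_0$ produces every sufficiently small $\epsilon$.

The exact step length is $\lambda=(1+r)/(\theta_0+\theta_1r)$, and

$$1-\lambda\theta_0=\frac{r(\theta_1-\theta_0)}{\theta_0+\theta_1r},\qquad 1-\lambda\theta_1=-\frac{\theta_1-\theta_0}{\theta_0+\theta_1r}.$$

Each iteration thus replaces $r$ by $1/r$. It follows that always

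$$\lambda\le\frac{1+1/r}{\theta_*}\le\frac3{(1-\sigma)\theta_*}.$$

Since $w_0\ge\frac12$ initially, halving $\|g\|$ requires $\prod_k(1-\lambda_k\theta_0)\le1/\sqrt2$. The factors lie in $(0,1)$, so $\sum_k\lambda_k\theta_0\ge\frac14$. At least $(1-\sigma)\theta_*/(12\theta_0)$ iterations are needed, and (4.8) gives the bound.

(c) Let $N=q/2-1$ and $S=2-\sigma\in(1,2)$. Choose the $a_l$ so that

$$\theta_0=\theta_*\tanh^2\!\left(\frac{\operatorname{arccosh}S}{2N}\right),\qquad \theta_l=\frac{\theta_*+\theta_0}2-\frac{\theta_*-\theta_0}2\cos\frac{l\pi}N .$$

If $T_N$ is the Chebyshev polynomial of degree $N$, then

$$T_N\!\left(\frac{\theta_*+\theta_0-2\theta}{\theta_*-\theta_0}\right)$$

equals $(-1)^l$ at $\theta=\theta_l$ and equals $S$ at $\theta=0$.

Put $\ell_l=\prod_{j\ne l}\theta_j/(\theta_j-\theta_l)$. Lagrange interpolation gives $Q(0)=\sum_l\ell_lQ(\theta_l)$ for every polynomial $Q$ of degree at most $N$. Since $\ell_l$ has sign $(-1)^l$, the polynomial above shows that $\sum_l|\ell_l|=S$. Also $\ell_0\ge1$.

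Start with $w_l=|\ell_l|/S$ and $\|F\|=1$. Then (4.7) holds, and $\epsilon=\Theta(1/q)$ by (4.8). After $k\le N$ iterations, pair $l$ has been multiplied by $Q(\theta_l)$, where $Q(\theta)=\prod_{j<k}(1-\lambda_j\theta)$. The Cauchy–Schwarz inequality gives

$$1=Q(0)^2\le S^2\sum_lw_lQ(\theta_l)^2=S^2\,\frac{\|g^k\|^2}{\|g^0\|^2}.$$

Since $S<2$, we have $\|g^k\|>\epsilon$. At least $N+1=q/2$ iterations are needed. □

These bounds hold however large $j_{max}$ is, while Lemma 4.4 applies to all three examples. The order in (b) cannot be improved, by Theorem 3.2.

### 4.3 Other perturbation strategies

One might hope to avoid Corollary 4.2 by replacing $M$ with another regularization. For scalar blocks, no linear replacement helps. Consider any direction

$$d=-RF+Lu,$$

where the matrices $R$ and $L$ may depend arbitrarily on $J$.

**Theorem 4.6** *Suppose that $F^TJRF\ge0$ for all $F$, so that $u=0$ never gives ascent. Let block $i$ be scalar, and suppose that $J^Tw=0$ for some $w$ with $w_i\ne0$. Let $u$ be zero outside block $i$. If, for some value of $f_i$, we have $g^Td\le0$ for all values of the other residuals, then $JLu=0$.*

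**Proof.** Let $\hat w=(f_i/w_i)w$ and $F=\hat w+\lambda y$. Since $\hat w^TJ=0$,

$$0\le F^TJRF=\lambda y^TJR\hat w+O(\lambda^2)$$

for all $y$ and both signs of $\lambda$. Hence $JR\hat w=0$.

If $y_i=0$, the residual of block $i$ is $f_i$, so

$$0\ge g^Td=\lambda y^TJLu+O(\lambda^2).$$

Thus $JLu$ vanishes outside block $i$. Its remaining entry vanishes because $w^TJLu=0$ and $w_i\ne0$. □

So even if such a block knows all of $J$, it can guarantee descent from its own residual only when its additional step has no effect on the linear model.

## 5 Summary and discussion

We have shown that the second trial direction of Algorithm B cannot be removed by stopping conditions that use only a block's own equations, unless the additional inner iterations are discarded. It can be removed if each block also uses $C_i$ and the border residual. In that case $\psi_{q-1}(u)\ge0$ is necessary, and the scaled condition (3.4) is sufficient. When the border is always perturbed in the singular case, the scaling factor may be arbitrarily close to one.

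Removing the second direction has a cost. On the examples of Section 4.2, the additional steps are harmless because their effects on the border cancel. The global test of Algorithm B detects this, while a single block cannot. The slowdown grows without bound as $j_{max}$ and $1/\epsilon$ increase.

The lower bounds on outer iterations concern the direction (2.2) and deterministic rules that see only the current record. They do not cover rules with memory or with further global information. For example, a rule could fall back to one inner iteration after a failed line search, which amounts to forming the second trial direction later. They also do not cover adding the additional steps to $-M^{-1}g$ with no border correction, for which $g_i^Tu_i\le0$ ensures descent. How much global information a block needs to recover the full gain of Algorithm B with the direction (2.2) remains open.
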